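# An Exact Kernel Criterion for the Interior Proximal Extragradient Method on Equilibrium Problems with a Dual Solution

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the interior proximal extragradient method for Lipschitz-type equilibrium problems on polyhedra that have a dual (Minty) solution. Its kernel $\varphi$ combines a barrier of weight $\mu$ with a quadratic term of weight $\nu$, and Nguyen, Strodiot and Nguyen proved their convergence theorem for $\nu>5\mu$. We replace this restriction by an exact condition, which reads $\varphi''(1)+\varphi'''(1)>0$ when the third derivative exists. If it holds, and the steps are sufficiently small and of bounded ratio, then the iterates are bounded and their limit points are solutions. The whole sequence converges when every solution is a dual solution. If the condition fails, every constant step admits a periodic orbit on some problem of this class, in a suitable dimension. The condition is $\nu>\mu$ for the logarithmic-quadratic kernel, and it holds for all positive weights for the entropic kernel. We also obtain a dimension-free residual bound and, for $\nu>\mu$, an explicit step range strictly larger than the known one.

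**Keywords** Interior proximal method, logarithmic-quadratic kernel, entropic kernel, extragradient method, Minty solution, equilibrium problems.

## 1 Introduction

Let $C=\{x\in\mathbb R^n\mid Ax\le b\}$ have a nonempty interior, where $A$ is an $m\times n$ matrix of rank $n$ without zero rows, and put $\|u\|_A=\|Au\|$. Let $f:C\times C\to\mathbb R$ be continuous, with $f(x,x)=0$ and $f(x,\cdot)$ convex for each $x\in C$. The equilibrium problem EP of Blum and Oettli [5] and its dual have the solution sets

$$S^*=\{x\in C\mid f(x,y)\ge0\ \ \forall y\in C\},\qquad S_d^*=\{x\in C\mid f(y,x)\le0\ \ \forall y\in C\}.$$

One always has $S_d^*\subset S^*$, with equality when $f$ is pseudomonotone. Throughout the paper we suppose that $S_d^*\neq\emptyset$ and that Mastroeni's Lipschitz-type condition [15] holds with constants $L_1,L_2>0$:

$$f(x,z)\le f(x,y)+f(y,z)+L_1\|y-x\|_A^2+L_2\|z-y\|_A^2\qquad\forall x,y,z\in C.\tag{1}$$

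Variational inequalities correspond to $f(x,y)=\langle F(x),y-x\rangle$, and they satisfy (1) when $F$ is Lipschitz continuous.

Korpelevich's extragradient method [14] was carried over to EP by Flåm and Antipin [10] and by Tran, Muu and Nguyen [18]. It requires two constrained subproblems per iteration. Nguyen, Strodiot and Nguyen [16] removed the constraints from these subproblems by means of the distance of Auslender, Teboulle and Ben-Tiba [3], [4],

$$D_\varphi(y,x)=\sum_{j=1}^m l_j(x)^2\,\varphi\Big(\frac{l_j(y)}{l_j(x)}\Big),\qquad \varphi(t)=\mu h(t)+\frac\nu2(t-1)^2,\qquad l(x)=b-Ax.$$

Here $h$ is a closed proper convex function such that

(a) the interior of its domain is $(0,+\infty)$, where it is of class $C^2$,

(b) it is strictly convex,

(c) $h'(t)\to-\infty$ as $t\downarrow0$,

(d) $h(1)=h'(1)=0$ and $h''(1)=1$,

(e) $1-1/t\le h'(t)\le t-1$ for $t>0$.

The usual choices are $h(t)=t-\log t-1$ (the logarithmic-quadratic kernel) and $h(t)=t\log t-t+1$ (the entropic kernel). The main result of [16], Theorem 2.2 there, requires the weights and the steps $c_k$ to satisfy

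$$\nu>5\mu,\qquad 0<c\le c_k<\min\Big\{\frac{\nu-5\mu}{2L_1},\frac{\nu-3\mu}{2L_2}\Big\}.\tag{2}$$

It concludes that the iterates are bounded, that their limit points solve EP, and that they converge if $S^*=S_d^*$.

Distances of this kind have also been used in implicit proximal methods for monotone operators [3], [7], [17], in interior extragradient methods for monotone variational inequalities [2], and in methods with other correction steps [1], [6], [12]. The analyses that we know for these problems rest on a one-step inequality in which the quadratic weight dominates the barrier weight. They do not determine which kernels work. Complexity bounds are available for Bregman distances (see [8] for the Minty setting and [9] for logarithmic barriers in convex minimization), but $D_\varphi$ is not a Bregman distance.

Our purpose is to find the exact condition on $\varphi$ for the unmodified algorithm of [16]. We allow arbitrary weights $\nu,\mu>0$ and put $\sigma=\nu+\mu=\varphi''(1)$. Define $\rho(1)=0$ and

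$$\rho(t)=\frac{t\,(t-1-h'(t))}{(t-1)^2}\quad(t\ne1),\qquad \bar\rho=\limsup_{t\to1}\rho(t),\qquad \kappa=\sigma-2\mu\bar\rho.\tag{3}$$

Property (e) says that $0\le\rho\le1$, so $\kappa\ge\nu-\mu$. If $h'''(1)$ exists, Taylor's formula gives $\bar\rho=-h'''(1)/2$, that is,

$$\kappa=\varphi''(1)+\varphi'''(1).$$

We prove that a constant step depending only on $\varphi,L_1,L_2$ gives the conclusions of [16] on the whole class of problems above if and only if $\kappa>0$. The table compares this with (2).

| Kernel | Condition in [16] | Exact condition |
|---|---|---|
| logarithmic-quadratic | $\nu>5\mu$ | $\nu>\mu$ |
| entropic | $\nu>5\mu$ | none, since $\kappa=\nu$ |
| any $h$ with (a)–(e) | $\nu>5\mu$ | $\kappa>0$ |

Section 2 gives an explicit step range when $\nu>\mu$. Section 3 proves that $\kappa>0$ is sufficient for small steps of bounded ratio. Section 4 proves necessity. The examples there satisfy $S^*=S_d^*=\{0\}$, but their dimension depends on the step and we do not claim that they are pseudomonotone.

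## 2 The algorithm and an explicit step range

From now on we identify $x$ with its slack vector $l(x)$ and write $x_j=l_j(x)$. Then $C$ is the intersection of $\mathbb R^m_+$ with an affine subspace, $\operatorname{int}C$ stands for its points with positive coordinates, and $\|\cdot\|_A$ becomes the Euclidean norm. For $x,y\in\operatorname{int}C$, the gradient of $D_\varphi(\cdot,x)$ at $y$ has the coordinates $G_j(y,x)=x_j\varphi'(y_j/x_j)$. By (3),

$$G(y,x)=\sigma(y-x)-E(y,x),\qquad 0\le y_jE_j(y,x)=\mu\rho(y_j/x_j)(y_j-x_j)^2\le\mu(y_j-x_j)^2.\tag{4}$$

We begin with three inequalities, the first two of which are classical [4].

**Lemma 2.1.** *Let $x,y,z\in\operatorname{int}C$ and $u\in C$. Then*

*(i) $(G_j(y,x)-G_j(z,x))(y_j-z_j)\ge\nu(y_j-z_j)^2$ for every $j$;*

*(ii) $\langle G(y,x),y-u\rangle\ge\sigma\langle y-x,y-u\rangle-\langle E(y,x),y\rangle\ge\sigma\langle y-x,y-u\rangle-\mu\|y-x\|^2$;*

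*(iii) $\langle G(y,x),y-u\rangle\ge\nu\|y-x\|^2-2\sigma\|y-x\|\,\|x-u\|$.*

*Proof.* Part (i) holds because $h'$ is increasing, and (ii) follows from (4) and $u\ge0$.

For (iii), put $p=y-x$. It suffices to show that $G_j(y,x)(y_j-u_j)\ge\nu p_j^2-2\sigma|p_j||x_j-u_j|$ for each $j$. If $p_j\ge0$, this follows from $\nu p_j\le G_j(y,x)\le\sigma p_j$. If $p_j<0$, it follows from (4) once we know that $E_j(y,x)(y_j-u_j)\le\mu|p_j||x_j-u_j|$. This is clear when $y_j\le u_j$. Otherwise the left side is at most $\mu p_j^2$, and $|p_j|<x_j-u_j$. ∎

The next fact is also known [4]. We include its proof because we do not assume $\nu>\mu$.

**Lemma 2.2.** *Let $g:C\to\mathbb R$ be continuous and convex, and let $x\in\operatorname{int}C$. Then $g+D_\varphi(\cdot,x)$ has a unique minimizer $y$ on $C$. It lies in $\operatorname{int}C$, and $g(u)-g(y)\ge\langle G(y,x),y-u\rangle$ for all $u\in C$.*

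*Proof.* The objective is closed, proper and strongly convex, so $y$ exists and is unique. Suppose that some $y_j$ is zero. By (c), the derivative of $s\mapsto D_\varphi(y+s(x-y),x)$ tends to $-\infty$ as $s\downarrow0$, whereas $g(y+s(x-y))\le g(y)+s(g(x)-g(y))$. This contradicts minimality. The stated inequality is the optimality condition at $y$. ∎

The algorithm of [16] is therefore well defined for all positive weights.

**Algorithm IPE.**

**Step 0.** Select $x^0\in\operatorname{int}C$ and positive steps $c_k$. Put $k=0$.

**Step 1.** Compute $y^k=\arg\min_y\{c_kf(x^k,y)+D_\varphi(y,x^k)\}$.

**Step 2.** Compute $x^{k+1}=\arg\min_y\{c_kf(y^k,y)+D_\varphi(y,x^k)\}$.

**Step 3.** Replace $k$ by $k+1$ and go to Step 1.

By Lemma 2.2, for all $u\in C$,

$$c_k[f(x^k,u)-f(x^k,y^k)]\ge\langle G(y^k,x^k),y^k-u\rangle,\tag{5}$$

$$c_k[f(y^k,u)-f(y^k,x^{k+1})]\ge\langle G(x^{k+1},x^k),x^{k+1}-u\rangle.\tag{6}$$

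Both of our convergence theorems establish, for some constant $K$, the estimate

$$\sup_{k\ge i}\|x^k-x^*\|^2+\sum_{k\ge i}\|y^k-x^k\|^2\le K\|x^i-x^*\|^2\qquad\forall i\ge0,\ \forall x^*\in S_d^*.\tag{7}$$

To state its consequences, let $c>0$ be a lower bound for the steps and put

$$\operatorname{res}(x)=\|\hat x-x\|,\qquad \hat x=\arg\min_{u\in C}\Big\{cf(x,u)+\frac\sigma2\|u-x\|^2\Big\}.$$

This residual involves no barrier and vanishes exactly on $S^*$. Part (iv) below uses the customary error bound argument (see [19]).

**Proposition 2.1.** *Suppose that $c_k\ge c>0$ for all $k$ and that (7) holds. Then:*

*(i) $\{x^k\}$ is bounded and its limit points belong to $S^*$;*

*(ii) if $S^*=S_d^*$, then $\{x^k\}$ converges to some $\bar x\in S^*$;*

*(iii) $\sum_k\operatorname{res}(x^k)^2\le4K\operatorname{dist}(x^0,S_d^*)^2$, and hence $\min_{k\le N}\operatorname{res}(x^k)=o(N^{-1/2})$;*

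*(iv) if $S^*=S_d^*$ and, for some $\zeta\ge1$, $\operatorname{dist}(x,S^*)\le\zeta\operatorname{res}(x)$ for all $x\in C$ near $\bar x$, then the convergence is R-linear.*

*Proof.* Put $p^k=y^k-x^k$. By (7), $\{x^k\}$ is bounded and $p^k\to0$. From (5) and Lemma 2.1(ii),

$$c_k[f(x^k,u)-f(x^k,y^k)]\ge\sigma\langle p^k,y^k-u\rangle-\mu\|p^k\|^2.\tag{8}$$

Dividing by $c_k$ and passing to the limit along a convergent subsequence proves (i). For (ii), apply (7) with $x^*$ a limit point and let $i\to\infty$ along a subsequence converging to it.

For (iii), write $x=x^k$ and $e=\hat x-x$. The optimality of $\hat x$ gives $c[f(x,y^k)-f(x,\hat x)]\ge\sigma\langle e,e-p^k\rangle$. Inequality (8) with $u=\hat x$ gives $c_k[f(x,\hat x)-f(x,y^k)]\ge-\sigma\langle p^k,e\rangle$. Hence $\|e\|^2\le(1+c/c_k)\langle e,p^k\rangle$. So $\operatorname{res}(x^k)\le2\|p^k\|$, and (7) applies.

For (iv), let $s_i=\sum_{k\ge i}\|p^k\|^2$. For large $i$,

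$$s_i\le K\operatorname{dist}(x^i,S^*)^2\le4K\zeta^2(s_i-s_{i+1}).$$

Thus $s_i$ and $\operatorname{dist}(x^i,S^*)$ tend to zero geometrically. Finally, (7) gives $\|x^i-\bar x\|\le(1+\sqrt K)\operatorname{dist}(x^i,S^*)$. ∎

When a single iteration is considered, we write $x,y,z$ for $x^k,y^k,x^{k+1}$, and

$$p=y-x,\qquad q=y-z,\qquad d=z-x=p-q,\qquad \delta_k=c_k(L_1\|p\|^2+L_2\|q\|^2),$$

$$\pi_j=(G_j(y,x)-G_j(z,x))\,q_j,\qquad \Lambda_j=E_j(z,x)\,z_j+E_j(y,x)\,q_j.$$

**Lemma 2.3.** *We have $\nu\|q\|^2\le\sum_j\pi_j\le\delta_k$. Moreover, for $x^*\in S_d^*$,*

$$\frac\sigma2\big(\|z-x^*\|^2-\|x-x^*\|^2+\|p\|^2+\|q\|^2\big)\le\delta_k+\sum_j\Lambda_j.\tag{9}$$

*Proof.* Adding (5) with $u=z$ to (6) and using (1), we get

$$\langle G(y,x),q\rangle+\langle G(z,x),z-u\rangle\le\delta_k+c_kf(y,u)\qquad\forall u\in C.$$

The choice $u=y$ and Lemma 2.1(i) give the first assertion. The choice $u=x^*$, together with (4) and Lemma 2.1(ii), gives $\sigma\langle p,q\rangle+\sigma\langle d,z-x^*\rangle\le\delta_k+\sum_j\Lambda_j$. This is (9), because $2\langle d,z-x^*\rangle=\|z-x^*\|^2-\|x-x^*\|^2+\|p-q\|^2$. ∎

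Our first theorem combines the two assertions of this lemma. For $r\ge1$ put

$$\chi(r)=(\sqrt r-\sqrt{r-1})^2,\qquad \alpha(r)=\frac1r\Big(\frac{\nu-\mu}2-\frac\mu r-\mu\chi(r)\Big),\qquad\beta(r)=\nu-\mu-\frac{\sigma}{2r}.$$

If $\nu>\mu$, both $\alpha(r)$ and $\beta(r)$ are positive for large $r$.

**Theorem 2.1.** *Let $\nu>\mu$ and $r\ge1$. For every $x^*\in S_d^*$,*

$$\frac\sigma{2r}\big(\|x^k-x^*\|^2-\|x^{k+1}-x^*\|^2\big)\ge(\alpha(r)-c_kL_1)\|y^k-x^k\|^2+(\beta(r)-c_kL_2)\|x^{k+1}-y^k\|^2.\tag{10}$$

*Consequently, if $0<c\le c_k\le\bar c<\min\{\alpha(r)/L_1,\beta(r)/L_2\}$, then (7) and the conclusions of Proposition 2.1 hold.*

*Proof.* Fix $j$ and put $P=E_j(y,x)$, $Z=E_j(z,x)$,

$$J=\pi_j-\nu q_j^2=\mu q_j^2+(Z-P)q_j\ge0,\qquad H=(1+1/r)p_j^2+(1+r)q_j^2\ge\max\{p_j^2,d_j^2\}.$$

We claim that

$$\Lambda_j\le(r-1)J+\mu H+\mu\chi(r)p_j^2.\tag{11}$$

If $q_j\le0$, then $\Lambda_j\le Zz_j\le\mu d_j^2$ by (4). If $q_j>0$ and $z_j\le(r-1)q_j$, then

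$$\Lambda_j=Py_j+(Z-P)z_j\le\mu p_j^2+Jz_j/q_j\le\mu p_j^2+(r-1)J.$$

In the remaining case $q_j>0$ and $z_j>(r-1)q_j$. With $s=z_j/y_j\in(0,1)$, we obtain from (4)

$$\begin{aligned}\Lambda_j-(r-1)J&\le Z\,(z_j-(r-1)q_j)+rPq_j\\&\le\mu H\Big(1-(r-1)\frac{q_j}{z_j}\Big)+r\mu p_j^2\frac{q_j}{y_j}\\&\le\mu H+\mu p_j^2\,(1-s)\Big(r-\frac{r-1}s\Big).\end{aligned}$$

The last coefficient of $\mu p_j^2$ equals $2r-1-rs-(r-1)/s$, which is at most $\chi(r)$. This proves (11).

Summing (11) and using $\sum_j\pi_j\le\delta_k$, we find

$$\sum_j\Lambda_j\le(r-1)(\delta_k-\nu\|q\|^2)+\mu\big(1+1/r+\chi(r)\big)\|p\|^2+\mu(1+r)\|q\|^2.$$

Substitution in (9) gives (10), and summation of (10) over $k\ge i$ gives (7). ∎

**Remark 2.1.** The values $\alpha(1)=(\nu-5\mu)/2$ and $\beta(1)=(\nu-3\mu)/2$ are those in (2). Since $\chi(r)=1-2\sqrt{r-1}+O(r-1)$, both $\alpha$ and $\beta$ are strictly larger for $r$ slightly above $1$. So Theorem 2.1 strictly enlarges (2) for all $\nu>5\mu$ and all $L_1,L_2$.

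For example, let $L_1=L_2$. For $(\nu,\mu)=(7,1)$, the weights used for IPE in the experiments of [16], the choice $r=4/3$ raises the bound on $c_kL_1$ from $1$ to $23/16$. For $(\nu,\mu)=(2,1)$, which (2) excludes, $r=5$ allows $c_kL_1\le0.048$.

## 3 Convergence under the kernel criterion

When $\nu\le\mu$, the terms $\Lambda_j$ in (9) may outweigh the decrease produced by the iteration. If $\kappa>0$, this difficulty comes only from coordinates that move by a sizeable fraction of their distance to the boundary. We show that these moves account for a small share of the sum of the squared displacements. The reason is that they add little to the net displacement over a long block of iterations, while the optimality conditions force this displacement to be large.

Suppose that $c\le c_k\le Rc$, where $R\ge1$. Replacing $f$ by $cf$ and $c_k$ by $c_k/c$ does not change the iterates. So in the three lemmas below we assume that $1\le c_k\le R$ and that (1) holds with both constants equal to a number $L$ such that

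$$\theta:=\sqrt{5RL/\nu}\le1/2.$$

Lemma 2.3 gives $\nu\|q\|^2\le\delta_k\le\frac{\nu\theta^2}5(2\|d\|^2+3\|q\|^2)$. Therefore

$$\|q\|\le\theta\|d\|,\qquad(1-\theta)\|d\|\le\|p\|\le2\|d\|,\qquad\delta_k\le\nu\theta\|d\|^2.\tag{12}$$

Fix $\eta\in(0,1/2]$ and let $\rho_\eta=\sup_{|t-1|\le\eta}\rho(t)$. We call the index $j$ *regular* at iteration $k$ if $\max\{|p_j^k|,|d_j^k|\}\le\eta x_j^k$, and *critical* otherwise. Put

$$U_k=\sum_{j\text{ regular}}(d_j^k)^2,\qquad B_k=\sum_{j\text{ critical}}(d_j^k)^2,\qquad T_k=U_k+B_k,\qquad Q_k=\sigma U_k+\nu B_k.$$

**Lemma 3.1.** *For every $k$ and every $x^*\in S_d^*$,*

*(i) $\frac\sigma2(\|x^{k+1}-x^*\|^2-\|x^k-x^*\|^2)\le-(\frac\sigma2-\mu\rho_\eta-4\sigma\theta)T_k+2\mu B_k$;*

*(ii) $f(x^k,x^{k+1})\le-Q_k/c_k+(\mu\eta+2\sigma\theta)T_k$;*

*(iii) $\|x^{k+1}-x^k\|\le(2+10\sigma/\nu)\|x^k-x^*\|$.*

*Proof.* (i) If $j$ is regular, then $|p_j|\le y_j$, so (4) gives $\Lambda_j\le\mu\rho_\eta d_j^2+\mu|p_jq_j|$. If $j$ is critical, we use $q_j\le y_j$ to get $\Lambda_j\le\mu d_j^2+\mu p_j^2=2\mu d_j^2+\mu q_j(p_j+d_j)$. By (12),

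$$\sum_j\Lambda_j\le\mu\rho_\eta T_k+2\mu B_k+3\mu\theta T_k.$$

Insert this in (9), and use $\|p\|^2\ge(1-2\theta)T_k$, $\delta_k\le\nu\theta T_k$ and $\sigma+\nu+3\mu\le4\sigma$.

(ii) Take $u=x$ in (5) and $u=y$ in (6). Together with (1), this gives

$$c_kf(x,z)\le\delta_k-\sum_jW_j,\qquad W_j=G_j(y,x)p_j+G_j(z,x)(d_j-p_j).$$

Let $\omega_j=\sigma-\mu\eta$ for regular $j$ and $\omega_j=\nu$ for critical $j$. We check that $W_j\ge\omega_jp_jd_j$.

If $p_jd_j\le0$, both terms of $W_j$ are nonnegative, since $G_j(y,x)$ has the sign of $p_j$ and $G_j(z,x)$ has the sign of $d_j$. If $p_jd_j>0$, we write $W_j=G_j(y,x)d_j+\pi_j\ge G_j(y,x)d_j$ and use $G_j(y,x)/p_j\ge\omega_j$. For critical $j$, this last bound follows from Lemma 2.1(i) and $G(x,x)=0$. For regular $j$, it follows from $G_j(y,x)/p_j=\sigma-\mu\rho(y_j/x_j)p_j/y_j$ and $p_j/y_j\le\eta$.

Since $p=d+q$ and $0<\omega_j\le\sigma$, we obtain $\sum_jW_j\ge Q_k-\mu\eta T_k-\sigma\theta T_k$. Now use (12) and $c_k\ge1$.

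(iii) Put $D=\|x-x^*\|$. By Lemma 2.1(iii), (5), (1) and $f(y,x^*)\le0$,

$$\nu\|p\|^2-2\sigma\|p\|D\le c_k[f(x,x^*)-f(x,y)]\le RL(\|p\|^2+\|y-x^*\|^2)\le\frac\nu5(3\|p\|^2+2D^2).$$

Hence $\|p\|^2\le(5\sigma/\nu)\|p\|D+D^2$, and so $\|p\|\le(1+5\sigma/\nu)D$. Finally $\|d\|\le2\|p\|$ by (12). ∎

Let $t_k=\sum_{i<k}c_i$, and fix a number $\Theta\ge R$. The next lemma bounds the displacement over a block from both sides. The weighted summation in part (ii) is borrowed from the classical rate proof for the proximal point method [11].

**Lemma 3.2.** *Let $I=\{k_0,\dots,k_1-1\}$ with $t_{k_1}-t_{k_0}\le\Theta+R$, and let $T_I=\sum_{k\in I}T_k$. Then*

*(i) $\displaystyle\|x^{k_1}-x^{k_0}\|^2\le\Theta\sum_{k\in I}\frac{U_k}{c_k}+\Gamma_1T_I$, where $\Gamma_1=R+13\sqrt\Theta/\eta+20/\eta^2$;*

*(ii) $\displaystyle\sum_{k\in I}(t_k-t_{k_0})\frac{Q_k}{c_k}\le\frac\sigma2\|x^{k_1}-x^{k_0}\|^2+\Gamma_2T_I$, where $\Gamma_2=\mu+8\Theta^3L+2\Theta(\mu\eta+2\sigma\theta)$.*

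*Proof.* (i) Let $a_j$ be the sum of $|d_j^k|$ over those $k\in I$ at which $j$ is regular, and let $e_j=\max_{k\in I}\max\{|p_j^k|,|d_j^k|\}$. We claim that

$$|x_j^{k_1}-x_j^{k_0}|\le a_j+2e_j/\eta.\tag{13}$$

This is clear if $j$ is regular throughout $I$. Otherwise, at each $k\in I$ where $j$ is critical, both $x_j^k$ and $x_j^{k+1}$ are at most $2e_j/\eta$. The first such $k$ gives $x_j^{k_0}\le a_j+2e_j/\eta$, and the last gives the same bound for $x_j^{k_1}$. Since both coordinates are positive, (13) follows.

By the triangle and Cauchy–Schwarz inequalities,

$$\|a\|^2\le\Big(\sum_{k\in I}\sqrt{U_k}\Big)^2\le(\Theta+R)\sum_{k\in I}\frac{U_k}{c_k}\le\Theta\sum_{k\in I}\frac{U_k}{c_k}+RT_I\le2\Theta T_I.$$

By (12), $\|e\|^2\le\sum_{k\in I}(\|p^k\|^2+\|d^k\|^2)\le5T_I$. Expanding $(\|a\|+2\|e\|/\eta)^2$ and using $4\sqrt{10}<13$ proves (i).

(ii) Put $u=x^{k_1}$ and let $k\in I$. By (6) and Lemma 2.1(ii),

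$$\frac\sigma2\big(\|x^{k+1}-u\|^2-\|x^k-u\|^2\big)-\mu T_k\le c_k[f(y^k,u)-f(y^k,x^{k+1})].\tag{14}$$

Apply (1) to the triple $(y^k,x^{k+1},u)$, and then to $(x^i,x^{i+1},u)$ for $k<i<k_1$. For $i\in I$ we have $\|u-x^{i+1}\|^2\le(|I|-1)T_I$, so each application produces an error of at most $L|I|T_I$. There are at most $|I|\le2\Theta$ applications. Hence

$$f(y^k,u)-f(y^k,x^{k+1})\le\sum_{k<i<k_1}f(x^i,x^{i+1})+4\Theta^2LT_I.$$

Inserting this in (14) and summing over $k\in I$, we get

$$-\frac\sigma2\|x^{k_0}-u\|^2-\mu T_I\le\sum_{i\in I}(t_i-t_{k_0})f(x^i,x^{i+1})+8\Theta^3LT_I.$$

Lemma 3.1(ii) and $t_i-t_{k_0}\le2\Theta$ complete the proof. ∎

We now average over the position of the block. The contributions of the regular coordinates then cancel.

**Lemma 3.3.** *Let $\Gamma=\sigma R+\sigma\Gamma_1/2+\Gamma_2$. For every $N$,*

$$\sum_{k<N}B_k\le\frac{2R\Gamma}{\nu\Theta}\sum_{k<N}T_k+\Big(1+\frac{\sigma R}\nu\Big)\sum_{k<\Theta}T_k.$$

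*Proof.* For real $s\ge0$, let $I(s)=\{k<N\mid s\le t_k<s+\Theta\}$. If nonempty, this is a block $\{k_0,\dots,k_1-1\}$ with $t_{k_0}\le s+R$ and $t_{k_1}-t_{k_0}\le\Theta+R$. Lemma 3.2 and $0\le Q_k/c_k\le\sigma T_k$ give

$$\sum_{k\in I(s)}\frac1{c_k}\Big[(t_k-s)Q_k-\frac{\sigma\Theta}2U_k\Big]\le\Gamma\sum_{k\in I(s)}T_k.$$

Integrate over $s\ge0$. An index $k<N$ belongs to $I(s)$ exactly when $t_k-\Theta<s\le t_k$. So the integral of the right side is at most $\Gamma\Theta\sum_{k<N}T_k$. On the left, an index with $t_k\ge\Theta$ contributes

$$\frac{\Theta^2}{2c_k}(Q_k-\sigma U_k)=\frac{\nu\Theta^2}{2c_k}B_k\ge\frac{\nu\Theta^2}{2R}B_k.$$

An index with $t_k<\Theta$ contributes at least $-\sigma\Theta^2T_k/2$, and it satisfies $k<\Theta$. Divide by $\nu\Theta^2/(2R)$ and add the inequalities $B_k\le T_k$ for these initial indices. ∎

**Theorem 3.1.** *Let $\nu,\mu>0$ and suppose that $\kappa>0$. For every $R\ge1$ there are $\varepsilon>0$ and $K$, depending only on $\varphi$ and $R$, with the following property. If $S_d^*\ne\emptyset$, condition (1) holds, and*

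$$0<c\le c_k\le Rc\quad\forall k,\qquad c\max\{L_1,L_2\}\le\varepsilon,$$

*then IPE satisfies (7), and so all the conclusions of Proposition 2.1 hold. In particular, $\{x^k\}$ is bounded, its limit points solve EP, and it converges if $S^*=S_d^*$.*

*Proof.* Normalize as above, so that (1) holds with both constants equal to $L=\varepsilon$. Consider the number

$$\gamma=\frac\sigma2-\mu\rho_\eta-4\sigma\theta-\frac{4\mu R\Gamma}{\nu\Theta}.$$

If we let first $L\to0$ and then $\Theta\to\infty$, the quotient $\Gamma/\Theta$ tends to $2\mu\eta$. If we then let $\eta\to0$, $\gamma$ tends to $\sigma/2-\mu\bar\rho=\kappa/2$. We may therefore choose $\eta$, then $\Theta$, and then $\varepsilon$, in terms of $\varphi$ and $R$ only, so that $\theta\le1/2$ and $\gamma\ge\kappa/4$.

Summing Lemma 3.1(i) over $k<N$ and applying Lemma 3.3, we obtain

$$\frac\sigma2\|x^N-x^*\|^2+\frac\kappa4\sum_{k<N}T_k\le\frac\sigma2\|x^0-x^*\|^2+2\mu\Big(1+\frac{\sigma R}\nu\Big)\sum_{k<\Theta}T_k.$$

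By Lemma 3.1(iii) and induction, $T_k\le(3+10\sigma/\nu)^{2k+2}\|x^0-x^*\|^2$. So the right side is at most $\|x^0-x^*\|^2$ times a constant depending only on $\varphi$ and $R$. Since $N$ is arbitrary and $\|y^k-x^k\|^2\le4T_k$, this proves (7) for $i=0$. For general $i$, apply the result to the run starting at $x^i$. ∎

## 4 Necessity of the criterion

We construct periodic orbits for variational inequalities on $C=\mathbb R^n_+$, with $A=-I$ and $b=0$. Almost all the squared displacement along these orbits comes from coordinates that are multiplied by a factor $t$ with $\rho(t)$ close to $\bar\rho$. We use Kirszbraun's theorem [13]: a Lipschitz map from a subset of $\mathbb R^n$ into $\mathbb R^n$ extends to $\mathbb R^n$ with the same Euclidean Lipschitz constant.

**Proposition 4.1.** *Let $c,L_1,L_2>0$, and let $M\ge4096$ be an integer such that*

$$\kappa M<\sigma\qquad\text{and}\qquad c\min\{L_1,L_2\}\ge99\sigma/\sqrt M.$$

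*Put $n=M+M^2$. There is a Lipschitz map $F:\mathbb R^n\to\mathbb R^n$ such that $f(x,y)=\langle F(x),y-x\rangle$ satisfies (1) on $\mathbb R^n_+$, $S^*=S_d^*=\{0\}$, and IPE with $c_k\equiv c$ has a periodic orbit in $\operatorname{int}\mathbb R^n_+$.*

*Proof.* **A sawtooth configuration.** Let $\psi:\mathbb Z\to\mathbb R$ be $n$-periodic, with $\psi(j)=j$ for $0\le j\le M$ and $\psi(j)=(n-j)/M$ for $M\le j\le n$. For $k$ modulo $n$, put

$$w^k=(\psi(j+k))_{j=1}^n,\qquad g^k=w^{k+1}-w^k,\qquad v^k=w^k+g^{k-1}.$$

The vector $g^k$ has $M$ cyclically consecutive entries equal to $1$, and its other $M^2$ entries equal $-1/M$. Hence

$$\|g^k\|^2=M+1,\qquad\|v^k-w^{k+1}\|^2=\|g^k-g^{k-1}\|^2=2(1+1/M)^2\in(2,4).\tag{15}$$

Let $k$ and $i$ be at cyclic distance $\ell\in[1,n/2]$, and put $\ell'=\min\{\ell,M\}$. The vectors $g^k$ and $g^i$ differ in at most $2\ell'$ entries, so $\|g^k-g^i\|\le2\ell'$.

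Now consider an integer $j\in[3M/4,M]$. If $\ell\le j$, then $\psi(j)-\psi(j-\ell)=\ell$. Otherwise $\psi(j-\ell)=(\ell-j)/M\le M/2$. In both cases $\psi(j)-\psi(j-\ell)\ge\ell'/4$. There are at least $M/4$ such integers, so $\|w^{k+1}-w^{i+1}\|\ge\sqrt M\ell'/8$. By (15), the distance between the sets $\{w^{k+1},v^k\}$ and $\{w^{i+1},v^i\}$ is at least

$$\sqrt M\ell'/8-4\ge\sqrt M\ell'/16.$$

Thus the $2n$ points $w^k,v^k$ are distinct, and the map sending both $w^{k+1}$ and $v^k$ to $g^k$ is Lipschitz with constant $32/\sqrt M$.

**The orbit.** Let $\tau\to0$ along a sequence of nonzero numbers with $\rho(\exp\tau)\to\bar\rho$. Put

$$x_j^k=\exp(\tau w_j^k),\qquad d^k=x^{k+1}-x^k,\qquad y^k=(1-\tau^2)x^k+d^{k-1}.$$

With $\mathbf 1=(1,\dots,1)$, we have $x^k=\mathbf 1+\tau w^k+o(\tau)$ and $y^k=\mathbf 1+\tau v^k+o(\tau)$. For small $\tau$ these $2n$ points are positive and distinct, and we may define

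$$F_0(0)=0,\qquad cF_0(x^k)=-G(y^k,x^k),\qquad cF_0(y^k)=-G(x^{k+1},x^k).\tag{16}$$

By (4), both $cF_0(x^{k+1})$ and $cF_0(y^k)$ are of the form $-\sigma\tau g^k+o(\tau)$. For small $\tau$, therefore, $F_0$ is Lipschitz on this finite set with constant $\lambda=33\sigma/(c\sqrt M)$. This includes the pairs containing the origin, whose difference quotients tend to zero.

**The sign at the orbit points.** The vectors $x^k$ are cyclic shifts of one another, and so are the $d^k$. Hence

$$\langle d^{k-1},x^k\rangle=-\langle d^k,x^k\rangle=\tfrac12\|d^k\|^2,\qquad\langle d^k,d^{k-1}\rangle=\|d^k\|^2-\tfrac12\|d^k-d^{k-1}\|^2.$$

Since $E\ge0$ and $d^k=\tau g^k+o(\tau)$, relation (15) yields

$$c\langle F_0(x^k),x^k\rangle\ge-\sigma\langle y^k-x^k,x^k\rangle=\sigma\tau^2\Big(n-\frac{M+1}2\Big)+o(\tau^2).$$

It also yields $\langle d^k,y^k\rangle\le\tau^2(M-1)/2+o(\tau^2)$. For $M$ indices $j$ we have $x_j^{k+1}/x_j^k=\exp\tau$, so (4) gives $\langle E(x^{k+1},x^k),y^k\rangle\ge\mu\bar\rho M\tau^2+o(\tau^2)$. Therefore

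$$c\langle F_0(y^k),y^k\rangle\ge\tau^2\Big(\mu\bar\rho M-\sigma\frac{M-1}2\Big)+o(\tau^2)=\frac{\tau^2}2(\sigma-\kappa M)+o(\tau^2).$$

Fix $\tau$ small enough. Then there is $\gamma\in(0,\lambda]$ such that $\langle F_0(u),u\rangle\ge\gamma\|u\|^2$ at all $2n$ points.

**The extension.** Extend $F_0$ to $\mathbb R^n$ by Kirszbraun's theorem. Put $F(0)=0$ and, for $u\ne0$,

$$\bar u=u/\|u\|,\qquad s(u)=\max\{0,\gamma\|u\|-\langle F_0(u),\bar u\rangle\},\qquad F(u)=F_0(u)+s(u)\bar u.$$

Then $F=F_0$ at the points $x^k,y^k$, and $\langle F(u),u\rangle\ge\gamma\|u\|^2$ everywhere.

For $\|u\|\ge\|v\|>0$ we have $\|v\|\,\|\bar u-\bar v\|\le\|u-v\|$, because the projection onto a ball is nonexpansive. Together with $\|F_0(v)\|\le\lambda\|v\|$, this gives $|s(u)-s(v)|\le3\lambda\|u-v\|$ and $s(v)\|\bar u-\bar v\|\le2\lambda\|u-v\|$. So $F$, which is continuous at $0$, is $6\lambda$-Lipschitz. Since

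$$f(x,z)-f(x,y)-f(y,z)=\langle F(x)-F(y),z-y\rangle$$

and $3\lambda\le\min\{L_1,L_2\}$, condition (1) holds.

The origin belongs to $S^*$ and to $S_d^*$. Any other $x\in\mathbb R^n_+$ belongs to neither, because $f(x,0)<0$ and $f(x/2,x)>0$. Finally, (16) says that $y^k$ and $x^{k+1}$ are stationary points of the strongly convex subproblems in Steps 1 and 2. Hence $\{x^k\}$ is a periodic run of IPE. ∎

We can now state the characterization.

**Theorem 4.1.** *Let $h$ satisfy (a)–(e), and let $\nu,\mu,L_1,L_2>0$. The following statements are equivalent:*

*(i) $\kappa>0$.*

*(ii) There is $c>0$ such that IPE with $c_k\equiv c$ converges to a solution of EP for every polyhedron $C$ as in Section 1, in every dimension, for every $f$ as in Section 1 satisfying (1) and $S^*=S_d^*\ne\emptyset$, and for every $x^0\in\operatorname{int}C$.*

*In particular, (ii) holds for the logarithmic-quadratic kernel if and only if $\nu>\mu$, and it holds for the entropic kernel for all $\nu,\mu>0$.*

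*Proof.* Theorem 3.1 with $R=1$ shows that (i) implies (ii). If $\kappa\le0$, then for any $c>0$ the hypotheses of Proposition 4.1 hold for all large $M$. The resulting orbit has no limit point in $S^*$, so (ii) fails. For the two named kernels, $h'''(1)$ equals $-2$ and $-1$, which gives $\kappa=\nu-\mu$ and $\kappa=\nu$ respectively. ∎

**Remark 4.1.** Small steps are unavoidable near the threshold. If $0<\kappa<\sigma/4096$, Proposition 4.1 with $M=\lceil\sigma/\kappa\rceil-1$ gives a periodic orbit whenever $c\min\{L_1,L_2\}\ge100\sqrt{\sigma\kappa}$. We have not tried to optimize $\varepsilon$ and $K$ in Theorem 3.1, and Theorem 2.1 is the one to use for choosing steps when $\nu>\mu$.

**Remark 4.2.** Theorem 4.1 concerns the class of problems in Theorem 2.2 of [16], where no monotonicity is assumed. Theorems 2.1 and 3.1 apply in particular to every solvable pseudomonotone problem satisfying (1). We do not know whether $\kappa>0$ remains necessary within that smaller class.
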